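# On the limits of basis selection for implicit-factorization constraint preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar, Gould and Wathen bound the number of distinct eigenvalues of a constraint-preconditioned saddle-point matrix by rank expressions $\mu$, $\rho$ and $\nu$. They ask how far these can be lowered by a good choice of basis among the columns of the constraint matrix. When the leading block is positive definite, an arbitrary basis is within a factor 2 of the best for $\mu$, and within a factor 4 for $\rho$. We prove that, assuming the Unique Games Conjecture and P ≠ NP, no polynomial-time algorithm guarantees a smaller constant factor for either, even for matrices with boundedly many nonzeros in each row and column. Assuming only P ≠ NP, we exclude factors below $4/3$ and $8/5$ respectively. The best earlier lower bound known to us for $\mu$ is $1153/1152$, proved in the special case of network matrices.

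## 1 Introduction

Let $A$ be an $m$ by $n$ matrix of rank $m<n$, and let $H$ be symmetric. We consider the saddle-point matrix and its constraint preconditioner [12]

$$
K_H=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\qquad K_G=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}. \tag{1.1}
$$

The preconditioners of Dollar, Gould and Wathen [9] start from a partition $A=(A_1\ \ A_2)$ with $A_1$ nonsingular, and copy some of the corresponding blocks of $H$ into $G$. The resulting bounds on the number of distinct eigenvalues of $K_G^{-1}K_H$ depend on which columns form $A_1$. Their paper closes by asking how much a careful choice can gain.

Our answer, under the Unique Games Conjecture and P ≠ NP, is that in the worst case an efficient rule gains essentially nothing, even on problems where almost the largest possible gain is available. Section 2 recalls the bounds and earlier work, and states the main theorem. Section 3 contains the construction and the proof. Section 4 extends the result to numerical rank and to the true number of distinct eigenvalues, and Section 5 lists what remains open.

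### Notation

We write $[n]=\{1,\dots,n\}$. For a matrix $M$, the sub-matrix with columns $J$ is $M_J$, and that with rows $J'$ and columns $J$ is $M_{J'J}$. A *basis* is a set $\mathcal B\subset[n]$ for which $A_1=A_{\mathcal B}$ is square and nonsingular. The complement of $\mathcal B$ is always $\mathcal N$, so that $A_2=A_{\mathcal N}$, $H_{11}=H_{\mathcal{BB}}$, $H_{21}=H_{\mathcal{NB}}$ and $H_{22}=H_{\mathcal{NN}}$, and similarly for $G$. We put

$$
r(\mathcal B)=\operatorname{rank}A_2,\qquad h(\mathcal B)=\operatorname{rank}H_{21}.
$$

## 2 The effect of the basis

### 2.1 General considerations

For positive definite $H$, the bounds in question take the following form.

**Theorem 2.1** [9, Thms. 2.3–2.5]. *Let $H$ be positive definite, let $G$ be positive definite on the null space of $A$, and let $G_{22}=H_{22}$. Then $K_G^{-1}K_H$ has at most $\min(b,n-m)+1$ distinct eigenvalues, where $b$ is*

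$$
\begin{aligned}
\rho&=r+\min(r,h)&&\text{if } G_{11}=0,\ G_{21}=0,\\
\nu&=2\min(r,h)&&\text{if } G_{11}=H_{11},\ G_{21}=0,\\
\mu&=r&&\text{if } G_{11}=0,\ G_{21}=H_{21}.
\end{aligned}
$$

Every basis has $\mu\le m$ and $\rho,\nu\le2m$. Moreover $r(\mathcal B)=\max|\mathcal B'\setminus\mathcal B|$, the maximum being over all bases $\mathcal B'$. The next statement is therefore the familiar comparison between a radius and a diameter.

**Theorem 2.2.** *Any two bases satisfy $\mu(\mathcal B')\le2\mu(\mathcal B)$ and $\rho(\mathcal B')\le4\rho(\mathcal B)$.*

**Proof.** The columns in $\mathcal B'\setminus\mathcal B$ are independent and lie in $\mathcal N$, so $|\mathcal B\setminus\mathcal B'|=|\mathcal B'\setminus\mathcal B|\le r(\mathcal B)$. The complement of $\mathcal B'$ is contained in $\mathcal N\cup(\mathcal B\setminus\mathcal B')$, and hence $r(\mathcal B')\le2r(\mathcal B)$. Finally, $r\le\rho\le2r$. □

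When $A$ is the incidence matrix of a network, minimizing $r$ is Deo's central tree problem [6]. Bezrukov, Kaderali and Poguntke [4] showed that it is NP-hard, and Bang-Jensen and Nikulin [2] give heuristics. Lee, Tsai and Wang [16] proved that approximation within a factor below $1153/1152$ is NP-hard. We know of no stronger bound for general $A$.

### 2.2 Limits on efficient selection

A *unique game* is a bipartite multigraph on vertex sets $U$ and $V$, with a permutation $\pi_e$ of $[L]$ attached to each edge. A labelling $\ell:U\cup V\to[L]$ *satisfies* the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For $0<c\le1$, consider the following statement.

**UG($c$).** *For each $\delta>0$ there is an $L$ for which it is NP-hard to distinguish the following two cases, among games in which all vertices of $U$ have equal degree:*

- *(y) some labelling satisfies all the edges at a fraction at least $c-\delta$ of the vertices of $U$;*
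- *(n) no labelling satisfies more than a fraction $\delta$ of the edges.*

**Theorem 2.3** [5, 15]. *UG($1/2$) is true. Khot's Unique Games Conjecture* [13] *implies UG($1$).*

The first assertion is due to Bhangale and Khot, and the second to Khot and Regev. We use the conjecture only as a stated hypothesis. Our main result is the following.

**Theorem 2.4.** *Suppose that UG($c$) holds, and let $0<\varepsilon<1$. Then there is a constant $C$ with the following property. Consider pairs consisting of a full-rank integer $m$ by $2m$ matrix $A$ and a positive definite integer matrix $H$, each with at most $C$ nonzeros in any row or column. It is NP-hard to distinguish between*

- *(Y) some basis has $r\le(1-c/2+\varepsilon)m$ and $h\le(1-c+\varepsilon)m$;*
- *(N) every basis has $r\ge(1-\varepsilon)m$ and $h\ge(1-\varepsilon)m$.*

When $c=1$, a single basis in case (Y) almost halves the trivial bound on $\mu$, almost quarters that on $\rho$, and makes $\nu\le2\varepsilon m$. Nevertheless it is NP-hard to find a basis that lowers any of the three trivial bounds by more than a fraction $\varepsilon$.

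**Corollary 2.5.** *For positive definite $H$, and under the assumptions shown in Table 2.1, no polynomial-time algorithm always finds a basis within a constant factor of the best that is smaller than the listed threshold.*

Table 2.1: Approximation factors for the choice of basis

| bound | achieved by every basis | threshold if P ≠ NP | threshold if P ≠ NP and UG(1) |
|---|---|---|---|
| $\mu$ | $2$ | $4/3$ | $2$ |
| $\rho$ | $4$ | $8/5$ | $4$ |
| $\nu$ | no finite factor | $\infty$ | $\infty$ |

**Proof.** Ranks are computable in polynomial time. As $\varepsilon\to0$, the ratios between the bounds in (N) and (Y) tend to $2/(2-c)$ for $\mu$ and, since $\rho\le r+h$, to $4/(4-3c)$ for $\rho$. Take $c=1/2$ and $c=1$.

The last row is elementary. Take an instance of three-dimensional matching on $m$ elements, with every element in some triple and more than $m/3$ triples. For each triple, give $A$ the three unit columns of its elements, and give $H$ a dense positive definite diagonal block of order three. Every basis has $r>0$. It has $h=0$ exactly when it is a union of triples, that is, a perfect matching. □

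Neither the cap $n-m$ nor the added 1 in Theorem 2.1 affects these thresholds. Appending $m$ zero columns to $A$, and an identity block to $H$, leaves $r$ and $h$ unchanged and makes the cap inactive. Direct sums make the added 1 negligible. For $\mu$ we may take $H=I$, so the definiteness condition on $G$ is met in all three cases.

There is a by-product for robust optimization. The number $r(\mathcal B)$ is the maximum regret of $\mathcal B$ when each column has an unknown cost in $[0,1]$. Under UG(1) and P ≠ NP, the factor 2 of Kasperski and Zieliński [11] for interval minmax regret problems is thus optimal for bases of rational matrices.

## 3 Matrices that conceal a good basis

We now prove Theorem 2.4. We first build block-diagonal matrices from a game, and arrange their columns in groups that cut across the blocks. A union of groups can have unexpectedly low rank only if it encodes a labelling that satisfies many edges. We then mix the columns within each group, so that splitting a group brings almost no advantage.

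The encoding of labels by coordinates, and their recovery from influences, are standard [3, 8, 14]. Our task is to make them control ranks, and to do so for every basis at once.

### 3.1 Structural considerations

Put $\gamma=\varepsilon/17$, and fix an even integer $q\ge6/\gamma$. Let $P$ be the symmetric stochastic tridiagonal matrix of order $q$ whose sub- and super-diagonal entries are $1/4$. It has a simple eigenvalue 1, and its other eigenvalues lie in $[0,\lambda]$ for some $\lambda<1$. Choose an integer $d\ge1$, then $\tau\in(0,1]$, and then $\delta$, so that

$$
\lambda^d+\big((9q)^d\tau\big)^{1/4}\le\frac{\gamma^4}{16q},\qquad \delta=\frac{\gamma\tau^2}{4d}. \tag{3.1}
$$

These choices are made before $L$. Below, a *constant* depends only on $c$ and $\varepsilon$.

To obtain sparse matrices we use the degree reduction of Moshkovitz and Raz [20].

**Lemma 3.1.** *In UG($c$) we may assume that all vertices of $U$ have the same constant degree $D$, and all vertices of $V$ the same constant degree $\Delta$.*

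**Proof.** Start from UG($c$) with $\delta/3$, and discard isolated vertices. Powers of explicit expanders (see [7, §2]) provide a constant $\Delta$ and, for every $t$, a symmetric nonnegative integer matrix $W$ of order $t$ with row sums $\Delta$ and $\|W/\Delta-\mathbf 1\mathbf 1^T/t\|_2\le\delta/3$.

To *split* a vertex of degree $t$, replace it by $t$ copies, and give copy $i$ exactly $W_{ij}$ duplicates of its $j$th edge. Split every vertex on one side, and consider any labelling of the result. For an original vertex on that side, let $p_a$ be the fraction of its copies labelled $a$, and let $p'_a$ be the fraction of its original edges that the label $a$ would satisfy. The fraction of its new edges that are satisfied is at most

$$
\sum_a\Big(p_ap'_a+\frac\delta3\sqrt{p_ap'_a}\Big)\le\max_ap'_a+\frac\delta3 .
$$

The largest satisfiable fraction of edges thus grows by at most $\delta/3$.

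Now split $U$, and then $V$. The degrees become $D=\Delta^2$ and $\Delta$, and case (n) holds with $\delta$. Case (y) is preserved by giving copies their original labels, because all vertices of $U$ have equally many copies. □

Let $k=Dq^L$. We define a $k$ by $2k$ matrix $\hat A$ with rows $(a,y)$ and columns $(a,x,s)$, where $a\in[D]$, $x,y\in[q]^L$ and $s\in\{1,2\}$. We call $x$ and $y$ *positions*. A symmetric matrix $\hat H$ of order $2k$ is indexed by the columns of $\hat A$. The entries *permitted* to be nonzero depend only on positions:

$$
\begin{aligned}
&\text{in }\hat A,\text{ for a row at }y\text{ and a column at }x:&&y_i\le x_i+3\ \text{ for all }i;\\
&\text{in }\hat H,\text{ for a row at }y\text{ and a column at }x:&&|y_i-x_i|\le3\ \text{ for all }i.
\end{aligned} \tag{3.2}
$$

**Lemma 3.2.** *There are integer matrices $\hat A$ and $\hat H$ obeying (3.2), with $\hat H$ positive definite, in which the rank of every sub-matrix equals the size of its largest matching of permitted entries.*

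**Proof.** The rank never exceeds the size of the largest matching. Conversely, a square sub-matrix with a perfect matching has a determinant that is a nonzero polynomial in the free entries. This is clear for $\hat A$.

For $\hat H$, view the matching as a directed graph on the indices. It is a disjoint union of cycles (including loops) and paths. Put 1 on the diagonal at each vertex of a cycle, 1 in both symmetric entries of each path edge, and 0 elsewhere. After reordering, the sub-matrix is a direct sum of unit triangular matrices, and is nonsingular.

The product of these finitely many nonzero polynomials is nonzero at some rational point of the nonempty open set where $\hat H$ is positive definite. Clear the denominators. □

The two blocks have constant size and do not depend on the game. Let $A^0$ and $H^0$ be block diagonal, with one copy of $\hat A$ and $\hat H$ respectively for each $u\in U$. Then $m=k|U|$ and $n=2m$. In block $u$ we identify $[D]$ with the edges at $u$, so that $A^0$ has rows $(e,y)$ and columns $(e,x,s)$.

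Write $(z\circ\pi)_i=z_{\pi(i)}$. For $v\in V$, $z\in[q]^L$ and $s\in\{1,2\}$, the *group* $(v,z,s)$ is the set of columns

$$
\{(e,\,z\circ\pi_e,\,s): e\text{ is an edge at }v\}.
$$

The groups have size $\Delta$ and partition the columns. A union of groups is called *aligned*. A *mixing matrix* is an $n$ by $n$ matrix $Z$ that is block diagonal with respect to the groups. Our instance will be

$$
A=A^0Z,\qquad H=Z^TH^0Z \tag{3.3}
$$

for a nonsingular integer mixing matrix $Z$. Then $H$ is positive definite, and both matrices have at most $2k\Delta^2$ nonzeros in any row or column. For aligned $S$ and $S'$,

$$
A_S=A^0_SZ_{SS},\qquad H_{SS'}=Z_{SS}^TH^0_{SS'}Z_{S'S'}, \tag{3.4}
$$

so mixing does not change the ranks of these sub-matrices.

### 3.2 Recovering a basis from a labelling

**Theorem 3.3.** *For every nonsingular mixing matrix, $A$ has full rank. If the game is in case (y), then (Y) holds.*

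**Proof.** Given any labelling $\ell$, let $\mathcal B$ be the union of the groups $(v,z,s)$ with $z_{\ell(v)}>q/2$. For $e=(u,v)$ put $i_e=\pi_e^{-1}(\ell(v))$. Then $\mathcal B$ consists of the columns $(e,x,s)$ with $x_{i_e}>q/2$.

Match each such column $(e,x,1)$ to the row $(e,x)$. Match $(e,x,2)$ to the row $(e,y)$, where $y$ is $x$ with $q/2$ subtracted from coordinate $i_e$. This is a perfect matching of permitted entries. By Lemma 3.2 and (3.4), $\mathcal B$ is a basis, and $r$ and $h$ may be computed block by block in $A^0$ and $H^0$.

Suppose that all edges at $u$ are satisfied. Then $i_e=i:=\ell(u)$ for each of them. The nonbasic columns of block $u$ have $x_i\le q/2$, so they vanish outside the rows with $y_i\le q/2+3$. They contribute at most $(1/2+3/q)k$ to $r$. A basic index is coupled by $\hat H$ to a nonbasic one only if $q/2<x_i\le q/2+3$, so the block contributes at most $6k/q$ to $h$.

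Any other block contributes at most $k$ to each rank. Since $\delta\le\gamma$ and $6/q\le\gamma$, case (y) gives $r\le(1-c/2+\gamma)m$ and $h\le(1-c+2\gamma)m$. □

### 3.3 A matching lemma

Give $[q]^L$ the uniform distribution. Let $\chi_0\equiv1,\chi_1,\dots,\chi_{q-1}$ be eigenvectors of $P$, orthonormal for the uniform distribution on $[q]$. Any real function on $[q]^L$ has an expansion $f(x)=\sum_\alpha\hat f(\alpha)\prod_i\chi_{\alpha_i}(x_i)$. The *degree* $|\alpha|$ of a term is the number of nonzero entries of $\alpha$. The *influence* of coordinate $i$ is

$$
\operatorname{Inf}_i(f)=\sum_{\alpha_i\ne0,\ |\alpha|\le d}\hat f(\alpha)^2 .
$$

It is a convex function of $f$. If $0\le f\le1$, each influence is at most 1, and their sum is at most $d$. We shall need the hypercontractive inequality [21, Ch. 10]

$$
\mathbb E g^4\le(9q)^d(\mathbb E g^2)^2\qquad\text{for all } g \text{ of degree at most } d. \tag{3.5}
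$$

Dinur, Mossel and Regev [8] show that two sizeable sets of small influence are joined by an edge in product graphs such as (3.2). To bound a rank, we need enough disjoint edges to match almost all of the smaller set. We obtain them by coupling one coordinate at a time, as Marton does [19]. The use of small martingale increments is related to [10].

**Lemma 3.4.** *Let $f,g:[q]^L\to[0,1]$ have all their influences at most $\tau$. Let $\mathcal F$ and $\mathcal G$ be finite sets with, respectively, $wf(x)$ and $wg(x)$ elements at each position $x$, for some $w>0$. Join an element of $\mathcal F$ at $x$ to one of $\mathcal G$ at $y$ whenever $\|x-y\|_\infty\le3$. This bipartite graph has a matching of size at least*

$$
\min(|\mathcal F|,|\mathcal G|)-\gamma wq^L .
$$

**Proof.** We may assume that $\mathbb Ef\ge\gamma$ and $\mathbb Eg\ge\gamma$, since otherwise the bound is negative.

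*Smoothing.* Let $X$ be a random position with law proportional to $f$. Obtain $\tilde X$ by taking an independent step of the chain $P$ in each coordinate. Then $\|X-\tilde X\|_\infty\le1$. As $P$ is symmetric, the law of $\tilde X$ is proportional to $\tilde f=P^{\otimes L}f$. Here $0\le\tilde f\le1$ and $\mathbb E\tilde f=\mathbb Ef$, so the density of $\tilde X$ is at most $1/\gamma$.

Let $\mathbb E_i$ denote averaging over coordinates $i+1,\dots,L$, and put

$$
\partial_i=\mathbb E_i-\mathbb E_{i-1},\qquad F_i=\mathbb E_i\tilde f,\qquad a_i=\mathbb E_{i-1}|\partial_i\tilde f| .
$$

Given the first $i-1$ coordinates of $\tilde X$, the next has probabilities $F_i/(qF_{i-1})$. Its law is therefore at $\ell_1$ distance $a_i/F_{i-1}$ from uniform. Call a position *bad for $f$* if $a_i>F_{i-1}/q$ there for some $i$.

*Bad positions are rare.* Write $\tilde f=f'+f''$, where $f'$ contains the terms of degree at most $d$. The operator $\partial_i$ retains exactly the terms in which the last nonzero entry of $\alpha$ is $\alpha_i$. Hence

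$$
\mathbb E(\partial_if')^2\le\tau,\qquad\sum_i\mathbb E(\partial_if')^2\le1,\qquad\sum_i\mathbb E(\partial_if'')^2\le\lambda^{2d}.
$$

Since $a_i\le\mathbb E_{i-1}|\partial_if'|+\mathbb E_{i-1}|\partial_if''|$, Jensen's inequality, (3.5) and (3.1) give

$$
\mathbb E\max_ia_i\le\Big(\sum_i\mathbb E(\partial_if')^4\Big)^{1/4}+\Big(\sum_i\mathbb E(\partial_if'')^2\Big)^{1/2}\le\big((9q)^d\tau\big)^{1/4}+\lambda^d\le\frac{\gamma^4}{16q}. \tag{3.6}
$$

Let $\theta=\gamma^2/4$. At a bad position, either some $F_i<\theta$ or some $a_i>\theta/q$. The event $\mathcal E_i$ that $i$ is the first index with $F_i<\theta$ depends only on the first $i$ coordinates. So $\tilde X$ meets the first alternative with probability

$$
\frac1{\mathbb Ef}\sum_i\mathbb E(\tilde f\,1_{\mathcal E_i})=\frac1{\mathbb Ef}\sum_i\mathbb E(F_i1_{\mathcal E_i})\le\frac\theta\gamma=\frac\gamma4 .
$$

By (3.6), Markov's inequality and the bound on its density, $\tilde X$ meets the second with probability at most $\gamma^{-1}(q/\theta)\gamma^4/(16q)=\gamma/4$. Thus $\tilde X$ is bad for $f$ with probability at most $\gamma/2$. Define $Y$ and $\tilde Y$ from $g$ in the same way; the same bound holds for them.

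*Coupling.* Generate $\tilde X$ and $\tilde Y$ one coordinate at a time, inverting the two conditional distribution functions at a common, fresh, uniform random number. Suppose that neither outcome is bad. At every step, both distribution functions are then within $1/(2q)$ of $t/q$ at each $t\in[q]$. The value of either at $t$ is consequently no larger than that of the other at $t+1$, so the two coordinates generated differ by at most 1.

Now draw $X$ given $\tilde X$, and $Y$ given $\tilde Y$. Then $\|X-Y\|_\infty\le3$ with probability at least $1-\gamma$.

*Matching.* Pick a uniformly random element of $\mathcal F$ at $X$, and one of $\mathcal G$ at $Y$. Each is uniformly distributed on its set, and they are adjacent with probability at least $1-\gamma$. Any vertex cover contains one of them with at least this probability, and so has size at least $(1-\gamma)\min(|\mathcal F|,|\mathcal G|)$. König's theorem and $|\mathcal F|\le wq^L$ complete the proof. □

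### 3.4 Aligned sets

For a set $S$ of columns, let $S_u$ be its part in block $u$, and define

$$
\sigma(S)=\sum_{u\in U}\min(|S_u|,k).
$$

Clearly $\operatorname{rank}A^0_S\le\sigma(S)$. In case (n) this is almost an equality for aligned sets.

**Theorem 3.5.** *In case (n), all aligned sets $S$ and $S'$ satisfy*

$$
\operatorname{rank}A^0_S\ge\sigma(S)-3\gamma m,\qquad
\operatorname{rank}H^0_{SS'}\ge\sigma(S)+\sigma(S')-m-4\gamma m .
$$

**Proof.** Let $f_v(z)$ be half the number of $s$ for which the group $(v,z,s)$ lies in $S$. Then $S_u$ has $2Df_u(x)$ elements at position $x$, where

$$
f_u(x)=\frac1D\sum_{e=(u,v)}f_v(x\circ\pi_e^{-1}).
$$

Call $u$ *exceptional for $S$* if $\operatorname{Inf}_i(f_u)>\tau$ for some $i$, and label it with such an $i$. By convexity, the average of $\operatorname{Inf}_{\pi_e(i)}(f_v)$ over the edges at $u$ exceeds $\tau$. At least a fraction $\tau/2$ of these edges therefore have $\operatorname{Inf}_{\pi_e(i)}(f_v)\ge\tau/2$.

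Each $f_v$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $v$ with one of these at random, and choose any remaining labels arbitrarily. At an exceptional vertex, the expected fraction of satisfied edges is at least $\tau^2/(4d)$. By (n) and (3.1), at most a fraction $\gamma$ of $U$ is exceptional for $S$.

If $u$ is not exceptional for $S$, apply Lemma 3.4 with $w=2D$ to $S_u$ and the rows of block $u$, for which $g\equiv1/2$. The matching uses only permitted entries. By Lemma 3.2, the block contributes at least $\min(|S_u|,k)-2\gamma k$ to $\operatorname{rank}A^0_S$. Exceptional blocks account for at most $\gamma m$ of $\sigma(S)$, and the first inequality follows.

If $u$ is exceptional for neither $S$ nor $S'$, the same lemmas show that it contributes at least $\min(|S_u|,|S'_u|)-2\gamma k$ to $\operatorname{rank}H^0_{SS'}$. Hence

$$
\operatorname{rank}H^0_{SS'}\ge\sum_u\min(|S_u|,|S'_u|,k)-4\gamma m .
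$$

It remains to use $\min(a,b)\ge a+b-k$ for $a,b\le k$. □

### 3.5 Arbitrary bases

A basis need not be aligned, and this is the reason for mixing. Placing generic points on prescribed subspaces is a classical device [17]. We need a version with bounded entries and an exponentially small probability of failure.

Fix a power of two $Q\ge\max(2^{12/\gamma},2\Delta)$. A *random* mixing matrix has the entries of its diagonal blocks independent and uniform on $[Q]$.

**Lemma 3.6.** *Fix a real matrix $M$ with $n$ columns and a set $J\subseteq[n]$. Except with probability at most $2^{-5n}$, a random mixing matrix satisfies*

$$
\operatorname{rank}(MZ_J)\ge\min_{S\ \mathrm{aligned}}\big(\operatorname{rank}M_S+|J\setminus S|\big)-\gamma m .
$$

**Proof.** The defect form of Rado's theorem [22] concerns finite nonempty sets of vectors $\mathcal V_j$, $j\in J$. It states that the largest rank obtainable by selecting one vector from each set is

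$$
\min_{J'\subseteq J}\Big(\operatorname{rank}\bigcup_{j\in J'}\mathcal V_j+|J\setminus J'|\Big).
$$

Let $\mathcal V_j$ consist of the columns of $M$ in the group of $j$. Taking $S$ to be the union of the groups that meet $J'$, we see that this minimum is at least the one in the lemma. Every selection is a special case of $MZ_J$. So, when the free entries of $Z$ are indeterminates, the rank of $MZ_J$ is at least the minimum in the lemma.

Substitute the random values one column at a time. Each substitution lowers the rank by at most one. A nonzero minor of maximal order either omits that column or is a nonzero linear form in its indeterminates. The conditional probability of a drop is therefore at most $1/Q$. More than $\gamma m$ drops occur with probability at most $2^nQ^{-\gamma m}\le2^{-5n}$. □

Call $\mathcal B\subset[n]$ *admissible* if $|\mathcal B|=m$ and $|\mathcal B\cap S|\le\sigma(S)$ for all aligned $S$. This condition does not involve $Z$, and by (3.4) every basis of $A^0Z$ satisfies it. We extend the definitions of $r$ and $h$ to admissible sets.

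For admissible $\mathcal B$ and aligned $S$, with complement $\bar S$,

$$
|\mathcal B\setminus S|\ge m-\sigma(S),\qquad
|\mathcal N\setminus S|\ge|\bar S|-\sigma(\bar S)=m-\sigma(S). \tag{3.7}
$$

The last equality holds because block $u$ contributes $\max(k-|S_u|,0)$ to each side.

**Theorem 3.7.** *In case (n), with probability at least $1-2^{-2n}$ over a random mixing matrix, every admissible set has $r\ge(1-4\gamma)m$ and $h\ge(1-6\gamma)m$.*

**Proof.** For each admissible $\mathcal B$, apply Lemma 3.6 to the following pairs $(M,J)$:

1. $(A^0,\mathcal N)$;
2. $((Z_{\mathcal N})^TH^0,\mathcal B)$, which is legitimate because $Z_{\mathcal N}$ and $Z_{\mathcal B}$ are independent;
3. $((H^0_{S'})^T,\mathcal N)$ for every aligned $S'$.

There are at most $2^n(2^n+2)\le2^{3n}$ applications, so all succeed with the stated probability. The first, with Theorem 3.5 and (3.7), gives

$$
r\ge\min_S\big(\operatorname{rank}A^0_S+|\mathcal N\setminus S|\big)-\gamma m\ge(1-4\gamma)m .
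$$

Since $H_{\mathcal{NB}}=(Z_{\mathcal N})^TH^0Z_{\mathcal B}$, the second and third similarly give

$$
h\ge\min_{S,S'}\big(\operatorname{rank}H^0_{SS'}+|\mathcal N\setminus S|+|\mathcal B\setminus S'|\big)-2\gamma m\ge(1-6\gamma)m .\qquad\square
$$

### 3.6 A deterministic choice of $Z$

Every outcome of a random mixing matrix has $\|Z\|_2\le\Delta Q$. Hence $A_{\mathcal N}$ and $H_{\mathcal{NB}}$ are integer matrices of order $m$ whose norms are at most a constant $\beta\ge2$. Put $\eta=\beta^{-1/\gamma}$. The following observation underlies Lück's approximation theorem [18].

**Lemma 3.8.** *An integer matrix $M$ of order $m$ with $\|M\|_2\le\beta$ has at most $\gamma m$ singular values in $(0,\eta]$.*

**Proof.** Up to sign, the product of the nonzero eigenvalues of $M^TM$ is a coefficient of its characteristic polynomial, and so is at least 1. If $t$ singular values lie in $(0,\eta]$, then $1\le\eta^t\beta^m$, whence $t\le\gamma m$. □

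**Proof of Theorem 2.4.** In view of Theorem 3.3, it suffices to compute in polynomial time a nonsingular integer mixing matrix for which (n) implies (N).

Fix a polynomial $\phi$ with $|\phi(t)-\min(1,t/\eta^2)|\le\gamma$ on $[0,\beta^2]$. For $M$ as in Lemma 3.8,

$$
\operatorname{rank}M-2\gamma m\le\operatorname{tr}\phi(M^TM)\le\operatorname{rank}M+\gamma m . \tag{3.8}
$$

For admissible $\mathcal B$, let $\Phi_{\mathcal B}(Z)$ be the sum of these traces for $M=A_{\mathcal N}$ and $M=H_{\mathcal{NB}}$. It is a polynomial in the entries of $Z$, of degree at most the constant $p=4\deg\phi$.

Suppose that we are in case (n). Since $n\ge2q$, we have $2^{1-2n}\le\gamma$, and Theorem 3.7 gives $\mathbb E(r+h)\ge(2-11\gamma)m$. Thus $\mathbb E\,\Phi_{\mathcal B}\ge(2-15\gamma)m$.

This expectation is unchanged if the entries are only $p$-wise independent. Such a distribution has a sample space $Z^{(1)},\dots,Z^{(l)}$ that can be listed in polynomial time [1]. (Evaluate a random polynomial of degree below $p$ at distinct points of a sufficiently large field of characteristic two, and keep $\log_2Q$ bits of each value.) By (3.8), each admissible $\mathcal B$ has $r+h\ge(2-17\gamma)m$ for at least one $Z^{(j)}$. As neither rank exceeds $m$, both are then at least $(1-\varepsilon)m$.

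The index $j$ may depend on $\mathcal B$, so we interpolate. Put $Z^{(0)}=I$ and

$$
Z(t)=\sum_{j=0}^{l}Z^{(j)}\prod_{\substack{0\le i\le l\\ i\ne j}}(t-i).
$$

Then $Z(j)$ is a nonzero multiple of $Z^{(j)}$. Let $\Lambda$ be the largest sum of absolute values of the coefficients of an entry of $Z(t)$, $A^0Z(t)$ or $Z(t)^TH^0Z(t)$. It is computable in polynomial time.

Each minor of these three matrices is an integer polynomial whose corresponding sum is at most $(n\Lambda)^n$. Unless it vanishes identically, it is nonzero at $t_0=(n\Lambda)^n+1$. Every sub-matrix therefore has at least as large a rank at $t_0$ as at any of $0,1,\dots,l$. It follows that $Z(t_0)$ is nonsingular and, in case (n), gives (N). Its entries have polynomially many digits. □

## 4 Numerical and spectral considerations

The last step of the proof creates large entries, and Theorem 2.1 gives only upper bounds. If we allow randomized reductions, we can show that the hardness depends on neither feature.

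### 4.1 Numerical rank

**Theorem 4.1.** *Suppose that UG($c$) holds. Under randomized reductions, Theorem 2.4 remains true with the following additions. All entries of $A$ and $H$, and the condition number of $H$, are at most $C$ in magnitude. In case (N), for every basis, both $A_2$ and $H_{21}$ have at least $(1-\varepsilon)m$ singular values greater than $1/C$.*

**Proof.** Use a random mixing matrix, redrawing each block until it is nonsingular. A block is nonsingular with probability at least $1-\Delta/Q\ge1/2$, so we have conditioned on an event of probability at least $2^{-n}$. The conclusion of Theorem 3.7 now fails with probability at most $2^{-n}$. When it holds, Lemma 3.8 gives each matrix at least $(1-7\gamma)m$ singular values above $\eta$.

Theorem 3.3 applies to every outcome. The blocks of $Z$ come from a fixed finite set of nonsingular matrices, and those of $H^0$ all equal $\hat H$. The entries and the condition number are therefore bounded. □

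### 4.2 The eigenvalues themselves

**Theorem 4.2.** *Let $H$ be diagonal and positive definite, and let $G_{22}=H_{22}$, $G_{11}=0$ and $G_{21}=0$. If UG($c$) holds and NP ⊄ BPP, no polynomial-time choice of basis always brings the number of distinct eigenvalues of $K_G^{-1}K_H$ within a constant factor smaller than $2/(2-c)$ of its minimum.*

**Proof.** Take $A$ from Theorem 2.4, and draw the diagonal entries of $H$ independently and uniformly from $[2^{4n}]$. It suffices to show that, with probability at least $1-2^{-n}$, every basis gives exactly $r+1$ distinct eigenvalues.

Fix a basis, and let $R=-A_1^{-1}A_2$, which has rank $r$. By [12, Thm. 2.1], the eigenvalues are 1 and those of $I+H_{22}^{-1}R^TH_{11}R$. Exactly $r$ of them, counted with multiplicity, differ from 1.

Regard the diagonals $a$ of $H_{11}$ and $b$ of $H_{22}^{-1}$ as variables. The characteristic polynomial of $\operatorname{diag}(b)R^T\operatorname{diag}(a)R$ has the form $t^{n-m-r}\psi(t)$. The discriminant of $\psi$ is a polynomial in $(a,b)$ of degree at most $2n^2$.

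This polynomial is not zero. To see this, start from $a=\mathbf 1$ and $b=0$, and choose $r$ independent columns of $R$. Give the corresponding entries of $b$ sufficiently small positive values, one after another. Each step keeps the existing nonzero eigenvalues simple and creates one new, smaller, positive eigenvalue.

By the Schwartz–Zippel lemma and a union bound, the probability that the discriminant vanishes for some basis is at most $2^n\cdot2n^2\cdot2^{-4n}\le2^{-n}$. □

## 5 Comments and conclusions

For positive definite $H$, the choice of basis can improve the bounds $\mu$ and $\rho$ of [9] by factors of at most 2 and 4. We have shown that, under the Unique Games Conjecture and P ≠ NP, an arbitrary basis already has the best constant-factor guarantee available in polynomial time. This gives some support to the practice of choosing $A_1$ for sparsity and stability.

These are worst-case statements about ranks and eigenvalue counts. They do not prevent a heuristic from doing well on particular applications, and they do not bound the number of iterations needed to reach a fixed tolerance. The sparsity constant $C$ produced by the proof is also very large.

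One natural case remains unsettled here. The mixing in (3.3) does not produce network matrices, so our argument says nothing new about the central tree problem itself. It would be interesting to know whether the factor 2 is also optimal there, or whether network structure makes a useful choice of basis possible.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7:567–583, 1986.

[2] J. Bang-Jensen and Y. Nikulin. Heuristics for the central tree problem. *Journal of Heuristics*, 16(5):633–651, 2010.

[3] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.

[4] S. Bezrukov, F. Kaderali, and W. Poguntke. On central spanning trees of a graph. In *Combinatorics and Computer Science*, LNCS 1120. Springer, 1996.

[5] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

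[6] N. Deo. A central tree. *IEEE Transactions on Circuit Theory*, 13:439–440, 1966.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[8] I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 39:843–873, 2009.

[9] H. S. Dollar, N. I. M. Gould, and A. J. Wathen. On implicit-factorization constraint preconditioners. In *Large-Scale Nonlinear Optimization*. Springer, 2006. Theorem numbers refer to the report version.

[10] R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. In *Proceedings of STOC*, 2023.

[11] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180, 2006.

[12] C. Keller, N. I. M. Gould, and A. J. Wathen. Constraint preconditioning for indefinite linear systems. *SIAM Journal on Matrix Analysis and Applications*, 21(4):1300–1317, 2000.

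[13] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, 2002.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[15] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[16] P.-H. Lee, M.-T. Tsai, and H.-L. Wang. On the complexity of finding 1-center spanning trees. In *Proceedings of WADS*, LIPIcs 349, article 43, 2025.

[17] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press, 1977.

[18] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 4:455–481, 1994.

[19] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

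[20] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] H. Perfect. A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society*, 66:513–515, 1969.
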